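# Whether Inexact Majorization-Minimization Solves a Robust Semidefinite Program Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SDP-RL algorithm of Yao, Yang, Hu and Kwok fits a factorized semidefinite program under the $\ell_1$-loss. It uses majorization-minimization with inexact subproblems, and its guarantee is that limit points are critical. One may hope that a large rank and a random start give global optimality, or at least an iteration bound for the successful runs. We show that both hopes fail. Given a two-counter machine, we construct a rational instance on which the objective converges to its minimum if and only if the machine halts. All local minima of the instance are global at every rank $r\ge19$. The equivalence holds at every rank, with probability at least $1-\delta$ over a Gaussian start, for every run that solves the $k$th subproblem to accuracy $c_0k^{-40}$. Any constant damping is allowed. The instance depends on $\delta$, $c_0$ and the damping. Consequently, success is undecidable in a fixed dimension, and no computable function bounds the number of iterations that successful runs need.

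## 1 Introduction

Many learning tasks seek a positive semidefinite (PSD) matrix that fits linear measurements, some of which are corrupted. A standard model is the semidefinite program (SDP)

$$\min_{Z\succeq0}\ f(Z)\equiv\sum_{\tau=1}^m\big|\langle Q_\tau,Z\rangle-t_\tau\big|+\frac\lambda2\operatorname{tr}Z, \tag{1}$$

where each $Q_\tau\in\mathbb R^{n\times n}$ is symmetric and $\lambda>0$. Generic solvers scale poorly. Following Burer and Monteiro [2], one therefore minimizes $R(X)\equiv f(XX^\top)$ over $X\in\mathbb R^{n\times r}$.

For this nonconvex and nonsmooth problem, Yao et al. [1] proposed SDP-RL, a majorization-minimization (MM) algorithm. Its $k$th subproblem is solved only to a tolerance $\epsilon_k$, for example $c_0/k^{b_0}$. Their Theorem 1 states that summable tolerances make every limit point critical.

Criticality is a weak conclusion, since $X=0$ is always critical. However, there are reasons to expect more. When $r\ge n$, every local minimum of $R$ is global. On smooth problems, randomly initialized gradient descent avoids strict saddles [3], although it may take exponential time [4]. In the experiments of [1], all Gaussian starts lead to similar errors.

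In this paper, we show that no such improvement holds for SDP-RL in general. The main results are:

- **Simulation.** A run of SDP-RL can execute any two-counter program while it approaches a saddle point. It escapes to the optimum exactly when the program halts. This holds with high probability from a Gaussian start, at every rank, and for any constant damping fixed in advance (Theorem 1).
- **Inexact subproblems.** The simulation survives arbitrary errors within the tolerances $c_0/k^{40}$, where $c_0$ is fixed before the instance. It therefore does not depend on the inner solver.
- **Lower bound.** For some fixed $n$ and $m$, success is undecidable, and the successful runs obey no computable iteration bound (Corollary 1).

The difficulty is that MM is a memoryless descent method, whereas a program needs registers that can be read and overwritten. The key step is an identity showing that linearized constraints can read the algorithm's previous step (Section 3.1).

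**Notations.** For symmetric $Q$, $|Q|=(Q^2)^{1/2}$. For vectors, $[\cdot]_+$ is the entrywise positive part. We write $Z=XX^\top$. For a step $\tilde X$,

$$Y=XX^\top+X\tilde X^\top+\tilde XX^\top$$

is the linearization of $(X+\tilde X)(X+\tilde X)^\top$. A prime denotes a value after an exact step, and a superscript $+$ denotes a value after an inexact step. Constants in $O(\cdot)$ and thresholds for "small" depend only on the program and the damping. They come from explicit estimates and are computable.

## 2 Related Works

### 2.1 The SDP-RL Algorithm

Problem (1) is the model of [1] with its linear term $A$ set to zero. The surrogate in [1, Proposition 2] is then the case $\zeta=1$ of

$$H_k(\tilde X)=f(Y)+\zeta\operatorname{tr}(\tilde X^\top B\tilde X),\qquad B=\sum_{\tau=1}^m|Q_\tau|+\frac\lambda2I, \tag{2}$$

with $Y$ formed at $X_k$. We allow any constant damping $\zeta\ge1$.

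**Definition 2.1.** A run $X_{k+1}=X_k+\tilde X_k$, $k\ge1$, is *admissible* if $H_k(\tilde X_k)\le\min H_k+c_0k^{-40}$ for all $k$.

The duality-gap test of [1] enforces this when $b_0\ge40$. Since $|\langle Q,\tilde X\tilde X^\top\rangle|\le\langle|Q|,\tilde X\tilde X^\top\rangle$, we have $R(X_k+\tilde X)\le H_k(\tilde X)$. Hence every admissible run satisfies

$$R(X_{k+1})\le R(X_k)+c_0k^{-40}. \tag{3}$$

### 2.2 Saddle Points in Nonsmooth Optimization

An exact step for (2) is a prox-linear step. Such methods reach approximate stationarity in a number of steps polynomial in the inverse accuracy [5].

The closest earlier work is by Davis and Drusvyatskiy [6]. They show that proximal methods locally avoid *active* strict saddles, and that all saddles are of this kind for generic linear perturbations. They also show that a nonactive saddle of $(|x|+|y|)^2-2x^2$ attracts an open set under the proximal point method. Wang, Ma and Fattahi [7] show that critical points without an active manifold are typical in over-parameterized robust recovery. Wang, Díaz and Jiang [8] find spurious local minima in rank-one robust phase retrieval. In linear programming, Mascarenhas [9] uses oscillation to make long-step affine scaling converge to a non-optimal point.

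Our objective is a factorized convex problem with no spurious local minima, and our obstruction is undecidability. We know of no published result of this kind for MM or prox-linear methods.

### 2.3 Counter Machines

A *two-counter program* has finitely many numbered instructions. Instruction 1 halts, which we model as leaving everything unchanged. Every other instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. On input $v\in\mathbb N$, the counters start at $(v,0)$. There is a fixed program whose set of halting inputs is undecidable [10, Chapter 14].

We use two known devices. One is the simulation of machines by piecewise-linear maps [11]. The other is the encoding of a circuit by penalties with rapidly decreasing weights, as in [12].

## 3 Simulating a Counter Machine with the $\ell_1$-Loss

Fix a program and a rational $\zeta\ge1$. Set

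$$\eta=\frac1{32\zeta},\qquad c=4\eta,\qquad \theta=16\eta+4\eta^2,\qquad K=15c-\frac{3\theta}c.$$

For a convex loss $f_0$, the *$\eta$-step* minimizes $f_0(Y)+\|\tilde X\|_F^2/\eta$. It is characterized by

$$\tilde X=-\eta DX,\qquad D\in\partial f_0(Y). \tag{4}$$

Call row $i$ *isolated* if it enters the loss only through $y=Y_{ii}$. With $z=Z_{ii}>0$, such a row is simply rescaled, at cost $(y-z)^2/(4\eta z)$, and

$$y=z(1-2\eta D_{ii}),\qquad z'=z(1-\eta D_{ii})^2=y+\frac{(y-z)^2}{4z}. \tag{5}$$

This section analyzes $\eta$-steps from a prepared starting point. Section 4 passes to SDP-RL with a Gaussian start. All proofs are in the Appendix.

### 3.1 Reading the Previous Step

To see the idea, let $X$ be one column $x$ whose entry $x_0$ stays at 1. Then $Y_{ij}=x_i'x_j'-\tilde x_i\tilde x_j$. Suppose that every step enforces $Y_{0e}=Y_{1a}$ and $Y_{0\bar e}=Y_{2a}$ for entries named $a,e,\bar e$. After a step,

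$$e=x_1a-\pi_1d,\qquad \bar e=x_2a-\pi_2d,$$

where $\pi_1,\pi_2,d$ are the increments just made by $x_1,x_2,a$. In the next step, $e'=x_1a'+\tilde x_1a$ and $\bar e'=x_2a'+\tilde x_2a$. Therefore

$$Y_{2e}-Y_{1\bar e}=x_2e'+\tilde x_2e-x_1\bar e'-\tilde x_1\bar e=(\tilde x_1\pi_2-\tilde x_2\pi_1)\,d. \tag{6}$$

The unknown $a'$ cancels. Thus a linear measurement reveals the previous increment $d$, and $a'$ remains free to be assigned a function of it.

The coefficient in (6) is nonzero if $(x_1,x_2)$ moves along a parabola. We make $x_1$ decay like $1/k$. All signals then have polynomial size, which is what makes polynomial tolerances sufficient.

### 3.2 Constructing the Loss

#### 3.2.1 Encoding the Program

Encode instruction $i$ and counters $(v_1,v_2)$ as $\kappa=(1,i,v_1+1,v_2+1)$. Let $\kappa^{\rm next}$ be the next configuration.

**Lemma 1.** *There is a rational ReLU network $\Phi:\mathbb R^4\to\mathbb R^4$ without biases such that $\Phi(u(\kappa+w))=u(\kappa^{\rm next}+w)$ whenever $u>0$, $w_1=0$ and $\|w\|_\infty\le1/4$.*

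In particular, $\Phi$ is Lipschitz and positively homogeneous. Let $\chi(y)=[y_2-\frac32y_1]_+$, which detects a non-halting instruction.

Build a network on an input $V\in\mathbb R^4$ with gates $g_j=[\ell_j]_+$. The first eight gates are $[\pm V_i]_+$, and each later $\ell_j$ is a linear form in earlier gates. Include enough gates that the following are linear forms in $g$:

$$\Gamma=\frac{\Phi([-V]_+)}{2c^3},\qquad \varphi=\nu'|V_1|,\qquad \sigma=40\nu'\big(\chi([V]_+)-\chi([-V]_+)\big).$$

Here $\nu'>0$ is chosen below. Write $g(V)$ for the correct gate values. Now treat $g$ and $U\in\mathbb R^4$ as free variables, and define

$$\Psi(V,g,U)=\sum_j\omega_j\big(|g_j|+|g_j-\ell_j|-g_j\big)+\omega_{\rm out}\|U-\Gamma(g)\|_1\ \ge\ 0.$$

**Lemma 2.** *There are positive rational weights and $\omega>0$ such that, for all $V,g,U$, with $g^*=g(V)$ and $U^*=\Gamma(g^*)$,*

$$\Psi(V,g,U)\ge\Psi(V,g^*,U^*)+\omega\|(g,U)-(g^*,U^*)\|_1.$$

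#### 3.2.2 Complete Loss

The *core* consists of 19 rows, named $0,\dots,6$ and $a_i,e_i,\bar e_i$ for $1\le i\le4$. All other rows are isolated. They are a row $h$, two *probes* $p$ and $q$, and one row per gate. From now on, $g_j$ denotes the diagonal entry of $Y$ in the $j$th gate row, minus 1.

Define the *clock residuals*

$$\rho_0=Y_{00}-1,\qquad \rho_1=Y_{01}-Y_{hh},$$

$$\rho_j=Y_{0j}-Y_{1,j-1}\quad(2\le j\le5),\qquad \rho_6=Y_{06}-Y_{15}-KY_{34},$$

and the vectors with entries

$$E_i=Y_{0e_i}-Y_{1a_i},\quad \bar E_i=Y_{0\bar e_i}-Y_{2a_i},\quad V_i=Y_{2e_i}-Y_{1\bar e_i},\quad U_i=Y_{6a_i}.$$

The loss is

$$f_0(Y)=\nu\Big[\sum_{j=0}^6|\rho_j|+\|E\|_1+\|\bar E\|_1+\Psi(V,g,U)\Big]+\sum_{i\in\text{core},\,i\ne0}Y_{ii}+f_{pq}, \tag{7}$$

$$f_{pq}=|\sigma+Y_{pp}-Y_{qq}|+\sum_{i\in\{p,q\}}\Big(\frac\eta4|Y_{ii}-1|+2[\varphi-Y_{ii}]_+\Big).$$

The terms have the following roles.

- The clock residuals generate powers of a slowly decaying number.
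- The diagonal sum keeps the core rows nearly parallel at every rank.
- While the program runs, $\sigma$ alternates in sign. This shrinks both probes, although the optimum needs them to grow.
- The floor $\varphi$ keeps the probes above the subproblem errors.

Using $2[t]_+=|t|+t$, write $f_0$ as a sum of absolute values of affine functions plus one affine function $L_0$.

Choose a rational $\nu>0$ such that the coefficient matrices in the first term of (7) have operator norms summing to at most $1/2$. Then choose a rational $\nu'>0$ such that the coefficients of the gates in $f_{pq}$ have absolute sum at most $\min\{1,\nu\omega\}/2$. Every subgradient of $f_0$ then has operator norm at most 4.

On the PSD cone, $f_0\ge0$. It vanishes when $Z_{00}=1$, the rest of the core block and $Z_{hh}$ are zero, and the gate and probe diagonal entries are 1. Call these entries $Z^*$.

### 3.3 Convergence Analysis

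The loss is unchanged if all core rows are rotated together. We can thus write them as $[x,W]$, where $x$ is one column, $x_0\ge0$, and row 0 of $W$ is zero. Put $\xi=x_1$, and let $a,e,\bar e\in\mathbb R^4$ be the corresponding parts of $x$.

A *state* is a matrix $X$ together with auxiliary values $\pi_1,\pi_2\in\mathbb R$ and $d\in\mathbb R^4$. It is *regular* if $\xi>0$, $\|a\|_\infty,\|d\|_\infty\le\xi^7$, and the bounds in Table 1 hold.

**Table 1.** Bounds for a regular state. Deviations use the Euclidean or Frobenius norm.

| quantity | nominal value | allowed deviation |
|---|---|---|
| $x_0$; $W$ | $1$; $0$ | $\xi^{19}$ |
| $Z_{hh}$ | $\xi+4\eta^2\xi^3$ | $\xi^{3.9}$ |
| $\pi_1$ | $-c\xi^2+(\theta-2c^2)\xi^3$ | $\xi^{3.8}$ |
| $\pi_2$ | $2\xi\pi_1-c^2\xi^4+2c\theta\xi^5$ | $\xi^{5.7}$ |
| $x_2$ | $\xi^2-\pi_1^2$ | $\xi^{19}$ |
| $x_j$, $j=3,4,5$ | $\xi^j$ | $\xi^{j+1.5}$ |
| $x_6$ | $\xi^6+K\xi^7$ | $\xi^{7.5}$ |
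| $e$; $\bar e$ | $\xi a-\pi_1d$; $x_2a-\pi_2d$ | $\xi^{19}$ |
| gate entries of $Z$ | $1$ | $\xi$ |

**Lemma 3.** *From a regular state with small $\xi$, take the $\eta$-step for $f_0$ and add any error of Frobenius norm at most $\xi^{20}$. Let the new auxiliary values be the exact increments $\tilde x_1,\tilde x_2,\tilde a$. Whatever the probes are, the following hold.*

1. *All $\rho_j$ vanish, and $\xi^+=\xi-c\xi^2+O(\xi^3)$.*
2. *We have $g=g(V)$ and $V=\Delta d+O(\xi^{20})$, for a scalar $\Delta=2c^3\xi^6(1+O(\xi))$.*
3. *We have $a^+=\alpha a+\mu\,\Phi([-d]_+)+O(\xi^{14})$, for scalars $\alpha=6c\xi+O(\xi^{3/2})$ and $\mu=1-12c\xi+O(\xi^{3/2})$.*
4. *The new state satisfies Table 1.*

Thus one step nearly erases $a$. The next step recovers the erased value from $d$ and applies $\Phi$ to it.

For an input $v$, let $\kappa_0$ be the initial configuration. Choose a small positive rational $\bar\xi\le1/(v+1)$. Let $\bar x$ be the nominal core vector in Table 1 for $\xi=\bar\xi$ and $a=d=\bar\xi^9\kappa_0$.

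Consider the following orthogonal projectors $\Pi$ and targets $t_\Pi$. The projectors sum to the identity.

- The projector onto $\bar x$ has target $\|\bar x\|^2$.
- The coordinate projector of row $h$ has target $\bar\xi+4\eta^2\bar\xi^3$.
- The coordinate projector of each gate row has target $1+\bar\xi/2$.
- The projector onto $\bar x^\perp$ within the core, and those of the two probes, have target $-1$.

**Proposition 1.** *Suppose that initially $x$, $W$, $Z_{hh}$ and the gate entries are within $\bar\xi^{20}$ of $\bar x$, $0$ and their targets. Suppose also that $0<\varepsilon\le Z_{pp},Z_{qq}\le\bar\xi^{16}$. Take $\eta$-steps for $f_0$, and after step $k=0,1,\dots$ add any error of norm at most $\varepsilon(\bar\xi/(2k+2))^{20}$. Then:*

1. *The core block, $Z_{hh}$ and the gate entries converge to their values in $Z^*$.*
2. *If the program never halts, then $Z_{pp},Z_{qq}\to0$.*
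3. *If it halts after $N$ steps, then $Z_{pp},Z_{qq}\le1/4$ at time $2N$, and both converge to 1.*
4. *The iterates are bounded by $O(1)$, and the matrix $Y$ of every exact step satisfies*

$$L_0(Y)\ge-20,\qquad -1\le\langle\Pi,Y\rangle\le\begin{cases}t_\Pi&\text{if }t_\Pi>0,\\5&\text{if }t_\Pi=-1.\end{cases} \tag{8}$$

**Remark 1.** Take $a=0$, and compare $d=0$ with $d=-\xi^9\kappa_0$. The two matrices $X$ differ by $O(\xi^{11})$, but their successors differ by order $\xi^9$. So the exact update is not locally Lipschitz. The Lipschitz properties of this update were raised as a question in [6].

## 4 Undecidability for SDP-RL

### 4.1 Loading the Machine from a Gaussian Start

The loss $f_{\rm load}(Y)=\sum_\Pi|\langle\Pi,Y\rangle-t_\Pi|$ drives a random matrix to the starting point of Proposition 1. To switch from loading to computing, we add an isolated *timer* row $*$ and put $T=\Theta(Y_{**}-y_0)$.

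Let $\mathcal L$ consist of the following affine functions:

- those inside the absolute values of $f_0$, with their weights;
- $L_0+20$;
- $\langle\Pi,Y\rangle+1$ for each $t_\Pi>0$, and $\langle\Pi,Y\rangle-5$ for each $t_\Pi=-1$.

The last group cancels $f_{\rm load}$ on the region (8). With $m'=|\mathcal L|$, define

$$f=f_{\rm load}+\Omega|T|+\sum_{L\in\mathcal L}\max\{|L|,|T|\}+\operatorname{tr}Y+|\operatorname{tr}Y-M|+\max\{|\langle P,Y\rangle|,M\}. \tag{9}$$

The rational numbers $y_0>0$ and $\Theta,\Omega,M\ge1$ are fixed in the proof. Since $\max\{|s|,|t|\}=\frac12|s+t|+\frac12|s-t|$, (9) has the form (1) with $\lambda=2$. The term with $P$ adjusts the matrix $B$ in (2).

**Lemma 4.** *There is a rational diagonal $P\succeq0$, independent of $M$, for which $B$ is $32I$ on the non-timer rows and $32(\Omega+m')\Theta$ on the timer row. Moreover, for a rational constant $C_*$ and all $Y$,*

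$$f\ge f_{\rm load}+(\Omega+m')T+2M, \tag{10}$$

$$f\ge f_0+\Omega|T|+C_*. \tag{11}$$

*Suppose that $\operatorname{tr}Y\le M$ and $|\langle P,Y\rangle|\le M$. Then (10) is an equality if $T\ge\max_{\mathcal L}|L|$, and (11) is an equality if $T=0$ and (8) holds.*

### 4.2 Main Results

**Theorem 1.** *Fix a two-counter program and rational numbers $\zeta\ge1$, $c_0>0$ and $\delta\in(0,1)$. From each input $v$ one can compute a rational instance of (1), its optimal value $R^*$, and a number $G\ge2$, with the following properties. The sizes $n$ and $m$ depend only on the program.*

1. *For every $r\ge1$, $\min R=R^*$. For every $r\ge19$, all local minima of $R$ are global.*
2. *For every $r\ge1$, let $X_1$ have independent $\mathcal N(0,1/r)$ entries. With probability at least $1-\delta$, every admissible run from $X_1$ behaves as follows.*
   - *If the program does not halt on $v$, then $R(X_k)\to R^*+G$. Every limit point is a critical point from which $R$ decreases quadratically along a line.*
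   - *If it halts after $N$ steps, then $R(X_k)\to R^*$, but $R(X_k)\ge R^*+G/2$ for all $k\le2N$.*

For the standard normal initialization of [1], multiply every $t_\tau$ by $r$. This rescales $X$ by $\sqrt r$ and $R$ by $r$.

**Corollary 1.** *Fix rational $\zeta\ge1$, $c_0>0$ and $\delta\in(0,1/2)$. There are $n$ and $m$ such that the following hold for every $r\ge19$. They hold among rational instances of this size whose local minima are all global, with probabilities taken over the start in Theorem 1.*

1. *No algorithm distinguishes instances on which all admissible runs have $R(X_k)\to R^*$ from those on which all have $\liminf R(X_k)\ge R^*+1$, when one of these is promised to hold with probability at least $1-\delta$.*
2. *For every computable function $F$, some instance, of description length $L$, has the following property with probability at least $1-\delta$. All admissible runs have $R(X_k)\to R^*$, but $R(X_k)\ge R^*+1$ for all $k\le F(L)$.*

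**Remark 2.** The obstruction lies in the algorithm, since the optimum of each instance is known explicitly. The data are specially designed, so there is no conflict with the generic results of [6]. The exponent 40 is not optimized. Under looser tolerances our runs remain admissible, so Theorem 1 of [1] still cannot promise optimality. We do not claim that *every* run follows the machine under such tolerances, including the choice $b_0=1.5$ used in the experiments of [1].

## 5 Conclusion

We showed that SDP-RL with the $\ell_1$-loss can carry out arbitrary computations near a saddle point, even when its subproblems are solved only to polynomial accuracy. A large rank, a Gaussian start and constant damping do not upgrade its guarantee from criticality to optimality. They also give no computable iteration bound for successful runs. Such a guarantee needs assumptions on the data or a change to the algorithm. We leave open the smallest tolerance exponent that permits the simulation, and whether the same behavior occurs for matrix completion measurements or concave losses.

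## Appendix A: Proof

### A.1 Lemma 1

Consider boxes in the last three coordinates of $\kappa$. The instruction interval is $[i-\frac14,i+\frac14]$, and each counter interval is $[\frac34,\frac54]$ or $[\frac74,\infty)$. There are finitely many boxes $\mathcal B$, and any two are at distance at least $1/2$. The increment $\kappa^{\rm next}-\kappa$ is a constant vector $\delta_{\mathcal B}$ on each box.

The $\ell_1$-distance to a box is a sum of ReLUs. Hence $[1-4\operatorname{dist}(\cdot,\mathcal B)]_+$ is a ReLU network that equals 1 on $\mathcal B$ and 0 on the other boxes. Multiply each constant term in it by $y_1$ to obtain a network $\theta_{\mathcal B}(y)$ without biases. Then $\Phi(y)=y+\sum_{\mathcal B}\theta_{\mathcal B}(y)\delta_{\mathcal B}$ has the required property. ∎

### A.2 Lemma 2

Let $\psi(g,\ell)=|g|+|g-\ell|-g$. It is nonnegative and 1-Lipschitz in $\ell$. Checking its slopes in $g$ gives

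$$\psi(g,\ell)\ge\psi([\ell]_+,\ell)+|g-[\ell]_+|.$$

Suppose the terms of the gates before $j$ have the claimed growth, with constant $\omega'$. The term of gate $j$ exceeds its value at $g^*$ by at least

$$\omega_j|g_j-g_j^*|-\omega_j\|\ell_j\|_\infty\|g_{<j}-g^*_{<j}\|_1,$$

where $\|\ell_j\|_\infty$ is the largest absolute coefficient of $\ell_j$. Choosing $\omega_j\|\ell_j\|_\infty\le\omega'/2$ continues the induction. The output term is handled in the same way. ∎

### A.3 Lemma 3

By (4), the step in $W$ is $O(\xi^{19})$. Hence, on the core,

$$Y_{ij}=x_ix_j'+\tilde x_ix_j+O(\xi^{38}). \tag{12}$$

Also $\tilde x=O(1)$, every $x_i$ with $i\ne0$ is $O(\xi)$, and $a,e,\bar e$ are $O(\xi^7)$.

**Clock.** Let $s_j\in[-\nu,\nu]$ be the multiplier of $\rho_j$ in $D$. Equation (4) gives

$$\tilde x_0=-\eta s_0x_0+O(\xi),\qquad \tilde x_j=-\eta\big(x_j+\tfrac12s_jx_0+r_j\big)\quad(1\le j\le6),$$

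where $r_j=O(\xi)$ collects the other terms. By (5), $Y_{hh}=Z_{hh}(1+2\eta s_1)$.

It follows that $\rho_j=O(\xi)-\gamma_js_j$ for $0\le j\le6$, with $\gamma_j\ge\eta/4$. If $\rho_j\ne0$, then $s_j=\nu\operatorname{sign}\rho_j$, which is impossible for small $\xi$. Thus all $\rho_j$ vanish, and $s_j,\tilde x_j=O(\xi)$.

From $\rho_0=0$ we get $x_0'=1+O(\xi^{38})$. Hence $Y_{0j}=x_j'+O(\xi^{20})$ for $1\le j\le6$.

For $j\ge2$, the equation $\rho_j=0$ now gives $x_j'=O(\xi^2)$. Also $r_j=O(\xi^2)$, so $s_j=O(\xi^2)$. Consequently $r_1=O(\xi^3)$. The formula for $\tilde\xi=\tilde x_1$ and the equation $\rho_1=0$ become

$$s_1=-2\xi-\frac{2\tilde\xi}\eta+O(\xi^3),\qquad \tilde\xi=2\eta s_1\xi+4\eta^2\xi^3+O(\xi^{3.9}).$$

Substituting each into the other yields $s_1=-2\xi+8\xi^2+O(\xi^3)$ and

$$\tilde\xi=-c\xi^2+\theta\xi^3+O(\xi^{3.9}). \tag{13}$$

This proves part 1. Moreover,

$$Z_{hh}'=Y_{hh}+\eta^2s_1^2Z_{hh}=\xi'+4\eta^2\xi^3+O(\xi^4).$$

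From $\rho_2=0$ and Table 1,

$$x_2'=\xi'^2-\tilde\xi^2+O(\xi^{20}),\qquad \tilde x_2=2\xi\tilde\xi+\pi_1^2+O(\xi^{19}). \tag{14}$$

For $j=3,4,5$, we have $x_j'=\xi'x_{j-1}'-\tilde\xi\tilde x_{j-1}+O(\xi^{20})$. Induction on $j$ gives $x_j'=\xi'^j(1+O(\xi^2))$ and $\tilde x_j=O(\xi^{j+1})$. Similarly, $x_6'=\xi'^6(1+K\xi'+O(\xi^2))$. Therefore

$$\alpha:=-\tilde x_6/x_6=6c\xi+O(\xi^{3/2}).$$

By (13), (14) and Table 1,

$$\begin{aligned}\Delta:=\tilde\xi\pi_2-\tilde x_2\pi_1&=\tilde\xi(\pi_2-2\xi\pi_1)-\pi_1^3+O(\xi^{20})\\&=2c^3\xi^6\big(1+3(c-\theta/c)\xi+O(\xi^{3/2})\big).\end{aligned}$$

The choice of $K$ gives $\mu:=\Delta/(2c^3x_6)=1-12c\xi+O(\xi^{3/2})$.

**Registers.** Hold the step at its optimal value except for $a',e',\bar e'$ and the gate values. The map $(a',e',\bar e')\mapsto(E,\bar E,U)$ is an affine bijection, because $x_0,x_6>0$. In the new variables,

$$V=V_0+(x_2E-\xi\bar E)/x_0,$$

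where $V_0$ does not depend on $E,\bar E,U$. The calculation (6), together with (12) and Table 1, gives $V_0=\Delta d+O(\xi^{20})$.

Consider the candidate $E=\bar E=0$, $g=g(V_0)$, $U=\Gamma(g(V_0))$. At this point,

$$a'=\alpha a+\mu\Phi([-d]_+)+O(\xi^{14})=O(\xi^7),\qquad e',\bar e'=O(\xi^8).$$

The diagonal sum in (7) and the proximal term form a smooth convex function. Its gradient at the candidate, in the variables $(E,\bar E,U,g)$, is $O(\xi)$. Here the largest factor in the change of variables is $1/x_6=O(\xi^{-6})$, and the bound for $g$ uses $|Z_{ii}-1|\le\xi$ on gate rows.

By Lemma 2 and the choice of $\nu'$, moving away from the candidate increases the other terms by at least

$$(\nu-O(\xi))\|(E,\bar E)\|_1+\tfrac12\nu\omega\,\big\|(g,U)-\big(g(V_0),\Gamma(g(V_0))\big)\big\|_1.$$

For small $\xi$, the candidate is therefore the minimizer. This gives part 2 and the exact version of part 3. It also gives

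$$e'=\xi'a'-\tilde\xi\tilde a+O(\xi^{20}),\qquad \bar e'=x_2'a'-\tilde x_2\tilde a+O(\xi^{20}).$$

By (5), the new gate entries are $1+O(\xi^2)$.

**Errors and rank.** On the core rows other than 0, $D$ is the identity plus a matrix of norm at most $1/2$. The exact step thus multiplies these rows of $W$ by a matrix of norm at most $1-\eta/2$.

After the error is added, a rotation through an angle $O(\xi^{19})$ restores a zero row 0 in $W$. The other core rows have norm $O(\xi)$. Hence

$$x^+=x'+O(\xi^{20}),\qquad \|W^+\|_F\le(1-\eta/2)\xi^{19}+O(\xi^{20})\le(\xi^+)^{19}.$$

This completes part 3.

It remains to check the auxiliary values. Equations (13) and (14) give

$$\tilde\xi=-c\xi'^2+(\theta-2c^2)\xi'^3+O(\xi^{3.9}),$$

$$\tilde x_2-2\xi'\tilde\xi=\pi_1^2-2\tilde\xi^2+O(\xi^{19})=-c^2\xi'^4+2c\theta\xi'^5+O(\xi^{5.8}).$$

Apart from $W$, which was treated above, every new deviation is of strictly higher order in $\xi$ than Table 1 allows. Part 4 follows. ∎

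### A.4 Proposition 1

**The program is executed.** Give the initial state the auxiliary values used to define $\bar x$. It is then regular. While regularity holds, Lemma 3 gives

$$\frac c2\le\frac1{\xi_{k+1}}-\frac1{\xi_k}\le1.$$

Thus the errors are at most $\varepsilon\xi_k^{20}$, and $\sum_k\xi_k^{3/2}=O(\bar\xi^{1/2})$. The $j$th configuration $\kappa_j$ satisfies $\|\kappa_j\|_\infty=O(1/\xi_{2j})$.

We show by induction that the states remain regular and that

$$a_{2j}=u_j(\kappa_j+w_j),\quad (w_j)_1=0,\quad \|w_j\|_\infty\le\tfrac18,\quad |u_j/\xi_{2j}^9-1|\le0.01, \tag{15}$$

$$d_k=(-1)^k(1+O(\xi_k))\,a_{2\lfloor k/2\rfloor}\quad\text{entrywise}. \tag{16}$$

These bounds imply $a_k,d_k=O(\xi_k^8)$, which supplies the size condition for regularity.

Write $\xi=\xi_{2j}$. Since $d_{2j}>0$ and $\Phi(0)=0$, Lemma 3 gives

$$a_{2j+1}=\alpha_{2j}a_{2j}+O(\xi^{14}),\qquad d_{2j+1}=-(1-\alpha_{2j})a_{2j}+O(\xi^{14}).$$

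A second application gives

$$a_{2j+2}=\beta\,\Phi(a_{2j})+\beta'a_{2j}+O(\xi^{14}),$$

where

$$\beta=\mu_{2j+1}(1-\alpha_{2j})=1-18c\xi+O(\xi^{3/2}),\qquad \beta'=\alpha_{2j}\alpha_{2j+1}=O(\xi^2).$$

By Lemma 1, this equals

$$u_j\big[(\beta+\beta')(\kappa_{j+1}+w_j)+\beta'(\kappa_j-\kappa_{j+1})\big]+O(\xi^{14}).$$

Now $\kappa_j-\kappa_{j+1}=O(1)$, its first entry is zero, and $(\xi_{2j+2}/\xi)^9=1-18c\xi+O(\xi^2)$. Therefore

$$w_{j+1}=w_j+O(\xi^2),\qquad \frac{u_{j+1}}{\xi_{2j+2}^9}=\frac{u_j}{\xi^9}\big(1+O(\xi^{3/2})\big).$$

The accumulated changes are $O(\bar\xi^{1/2})$, so (15) persists. The entries of consecutive configurations have bounded ratios, so (16) persists too. Since $\xi_k\to0$, part 1 follows.

Put $\phi_k=2c^3\nu'\xi_k^{15}$. By (15), (16) and Lemma 3, at step $k$ we have $0.9\phi_k\le\varphi\le1.1\phi_k$. If $\kappa_{\lfloor k/2\rfloor}$ is not halting, then $(-1)^k\sigma\ge9\phi_k$. If it is halting, then $\sigma=0$ exactly.

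**The probes stay above the errors.** Write $z_i=Z_{ii}$ and $y_i=Y_{ii}$ for $i\in\{p,q\}$. Let $s\in[-1,1]$ be the multiplier of the first term of $f_{pq}$. It contributes $s$ to $D_{pp}$ and $-s$ to $D_{qq}$. Also $|D_{ii}|\le3+\eta/4$, so (5) gives

$$0<y_i\le1.2z_i,\qquad y_i\le z_i'\le1.02y_i.$$

If $y_i<\varphi$, then $D_{ii}\le-1$. Hence $z_i'\ge\min\{\varphi,(1+2\eta)z_i\}$ in all cases. It follows by induction that $z_i\ge\varepsilon\xi_k^{15}$, because under this bound the error changes $z_i'$ only by a factor $1+O(\xi_k^{12})$.

**Before halting.** Suppose $z_p,z_q\le3\phi_k$. Then $|y_p-y_q|<|\sigma|$, so $s=(-1)^k$, and $y_i<1$.

If $y_i\le\varphi$, then $z_i'\le1.2\phi_k$. Otherwise $D_{ii}=\pm1-\eta/4$, and

$$z_i'=z_i(1\mp\eta/2)^4,$$

with signs that alternate in $k$. Thus, over two steps, the ratio $t=z_i/\phi_k$ becomes at most

$$(1+O(\xi_k))\max\{1.3,\ (1-\eta^2/4)^4\,t\}.$$

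By induction, $z_i\le2\phi_k$ at even times and $z_i\le3\phi_k$ at odd times, until the program halts. This proves part 2 and the first claim of part 3.

**Boundedness.** Let $F(X)=f_0(XX^\top)$. The subgradients of $f_0$ have norm at most $1/\eta$. Together with strong convexity of the subproblem, this gives

$$F(X+\tilde X)\le F(X)-\|\tilde X\|_F^2/\eta$$

for an exact step. Initially $F\le\eta/2+O(\bar\xi)$. While the iterates are bounded, the errors add $O(\bar\xi^{19})$ in total. Since $F\ge\frac\eta4|z_i-1|$, induction gives $F\le3\eta/4$ and $z_i,z_i'\le4$ at all times. The exact steps also tend to zero, so $y_i-z_i\to0$.

**After halting.** Now $\sigma=0$. By symmetry, assume $s\ge0$ in the step considered, so that $y_p\ge y_q$. If $y_q<1$, then $D_{qq}\le-\eta/4$. If $y_p>1$, then $D_{pp}\ge\eta/4$. Therefore

$$\min_iy_i\ge\min\Big\{1,\big(1+\tfrac{\eta^2}2\big)\min_iz_i\Big\},\qquad \max_iy_i\le\max\Big\{1,\big(1-\tfrac{\eta^2}2\big)\max_iz_i\Big\}.$$

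The first inequality and the relative error bound give $\liminf z_i\ge1$. The second, with $y_i-z_i\to0$, gives $\limsup z_i\le1$. This completes part 3.

**The bounds (8).** At every step, $Y_{00}=1$ and $0<Y_{01}=Y_{hh}\le\bar\xi-c\bar\xi^2/2$. The core entries other than $Y_{00}$ and $Y_{01}=Y_{10}$ are $O(\bar\xi^2)$. Hence

$$0<\bar x^\top Y\bar x=1+2\bar\xi Y_{01}+O(\bar\xi^4)\le1+2\bar\xi^2\le\|\bar x\|^4.$$

The projector onto $\bar x^\perp$ has $\langle\Pi,Y\rangle=O(\bar\xi^2)$. The gates are $O(\bar\xi^{13})$, and $0<y_p,y_q\le4$. These facts give (8). ∎

### A.5 Lemma 4

Each coefficient matrix in $f_0$, including that of $L_0$, has at most one nonzero entry per row. Its absolute value is therefore rational and diagonal. These absolute values sum to at most $4I$.

On the non-timer rows, four further groups each contribute $I$ to $B$: the loading terms, their cancelling terms, the term $|\operatorname{tr}Y-M|$, and the regularizer. On the timer row, the total is $(\Omega+m')\Theta+2$. The last term of (9) adds $P$. Hence a rational diagonal $P\succeq0$ gives the stated $B$.

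For the inequalities, use $\max\{|L|,|T|\}\ge T$ in (10) and $\max\{|L|,|T|\}\ge|L|$ in (11). Also use $|L_0+20|\ge L_0+20$ and $|y-t|+|y-t'|\ge|t-t'|$. The last three terms of (9) sum to at least $2M$. All these are equalities under the stated conditions. ∎

### A.6 Theorem 1

We use the following observation. Suppose $f\ge f_1$ everywhere, with equality at the matrix $Y$ of the exact step for $f_1$. Then, for the same quadratic term, $f$ and $f_1$ have the same exact step. We first treat sufficiently small additive errors, and rescale the instance at the end.

**Loading.** In an $\eta$-step for $f_{\rm load}$, the blocks $\Pi X$ evolve independently. For $z=\|\Pi X\|_F^2$, the value $y=\langle\Pi,Y\rangle$ is the point of $[(1-2\eta)z,(1+2\eta)z]$ closest to $t_\Pi$. Then $z'=y+(y-z)^2/(4z)$.

If $t_\Pi=-1$, then $z'=(1-\eta)^2z$. If $t_\Pi>0$, then $z$ moves toward $t_\Pi$ by factors $(1\pm\eta)^2$ until $|t_\Pi/z-1|\le2\eta$. From then on, $|z'-t_\Pi|\le\eta|z-t_\Pi|/2$. These scalar maps are Lipschitz.

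Choose $K_0$ such that, for every $r$, all $\|\Pi X_1\|_F^2$ and the initial $Z_{**}$ lie in $[1/K_0,K_0]$ with probability at least $1-\delta/2$. This is possible by Markov's inequality and the Chernoff bound $\Pr(\chi_r^2/r\le t)\le\sqrt{et}$ for $t<1/e$.

We can then compute $k_1$ with the following property. After any $k\ge k_1$ exact loading steps, the distance bounds and the upper bound on the probes in Proposition 1 hold with a factor 2 to spare.

**The timer.** Put $\ell=-2\log(1-\eta)$. Choose an integer $J\ge k_1+\ell^{-1}\log K_0$, and set $y_0=(1-2\eta)(1-\eta)^{2J+1}$.

The initial value of $\log Z_{**}$ has density proportional to $\exp(\frac r2(t-e^t))$, which is unimodal with mode 0. Fix a rational $\epsilon\in(0,\delta\ell/16]$. Consider the windows of radius $\epsilon$ around the points of $\ell(\mathbb Z+\frac12)$. Compare each window with the adjacent interval of length $\ell/4$ on the side of the mode. These intervals are disjoint, so the windows have total probability at most $8\epsilon/\ell\le\delta/2$.

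From now on, assume that the range bounds hold and that the windows are avoided. This has probability at least $1-\delta$.

Write $z=Z_{**}$ and $\varsigma=\log((1-2\eta)z/y_0)$. The exact step for the right side of (10) is a loading step on the non-timer rows. On the timer, it gives $Y_{**}=(1-2\eta)z$ and decreases $\varsigma$ by $\ell$.

The choice of $y_0$ ensures that $\varsigma$ stays positive for at least $k_1$ steps, and for at most a computable number $k_2$ of steps. If the errors in the first $k_2$ steps are small enough, then $|\varsigma|\ge\epsilon/2$ up to and including its first negative value.

Choose $\Theta$ so that $\Theta y_0\epsilon/2$ bounds all $|L(Y)|$ during loading. Choose $\Omega\ge m'$ so that

$$\frac{2\eta\,\Omega}{\Omega+m'}\ge2\eta-(1-2\eta)\frac\epsilon2.$$

Take $P$ from Lemma 4. Choose $M$ to bound $\operatorname{tr}Y$ and $|\langle P,Y\rangle|$ during loading, along the runs of Proposition 1, and at $Z^*$, for all timer entries up to $2K_0$.

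While $\varsigma>0$, inequality (10) is then an equality at the exact step. So the run performs loading steps. When $\varsigma$ first becomes negative, the hypotheses of Proposition 1 hold, with $\varepsilon=(1-\eta)^{2k_2}/(2K_0)$.

**Computing.** For the right side of (11), the exact step is an $\eta$-step for $f_0$ on the non-timer rows. On the timer, it minimizes

$$\Omega\Theta|y-y_0|+\frac{(\Omega+m')\Theta\,(y-z)^2}{4\eta z}.$$

The minimizer is $y=y_0$ whenever

$$|1-y_0/z|\le\frac{2\eta\,\Omega}{\Omega+m'}. \tag{17}$$

At the switch, $-\ell\le\varsigma\le-\epsilon/2$, which implies (17). Under (17), $z'=y_0+(z-y_0)^2/(4z)$. Hence (17) persists under small errors, and $z\to y_0$ when the errors tend to zero.

By Proposition 1(4), inequality (11) is an equality at every later exact step. By induction, the rest of the run is one of those in Proposition 1.

**Tolerances.** Multiply all $Q_\tau$, $t_\tau$ and $\lambda$ by a rational $\Lambda$. Exact steps do not change. By strong convexity, an admissible step differs from the exact step by at most $\sqrt{c_0/\Lambda}\,k^{-20}$.

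Choose $\Lambda$ so large that all the error requirements above hold, and that $G:=\Lambda\eta/2\ge\max\{2,8c_0\}$. No choice depends on $r$. The numbers of rows and terms depend only on the program.

**Objective values.** Set $R^*=\Lambda C_*$. By (11), for every $X$,

$$R(X)\ge R^*+\frac G2\big(|Z_{pp}-1|+|Z_{qq}-1|\big). \tag{18}$$

Equality holds if $Z_{**}=y_0$, $Z_{pp}=Z_{qq}\in[0,1]$, and the other relevant entries are as in $Z^*$. Such entries can be realized with $r=1$. The bound (18) holds on the whole PSD cone. Hence $R^*$ is both $\min R$ and the optimal value of (1).

The loss depends only on diagonal blocks of size at most 19. If $r\ge19$, write each block of rows as $Z_b^{1/2}S_b$ with $S_bS_b^\top=I$. Let $Z_b^*$ be the corresponding optimal block. The continuous path $((1-t)Z_b+tZ_b^*)^{1/2}S_b$ has objective at most $(1-t)R(X)+tR^*$, by convexity. So every local minimum is global.

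Suppose the program never halts. Proposition 1 gives $R(X_k)\to R^*+G$. At any limit point, both probes vanish. By (18), a move $\tilde X$ from there decreases $R$ by at most $G\|\tilde X\|_F^2/2$, so the point is critical. Placing $t$ times the same unit vector in both probe rows gives $R=R^*+G(1-t^2)$ for $|t|\le1$.

Suppose the program halts after $N$ steps. Proposition 1 gives $R(X_k)\to R^*$. At $2N$ steps after the switch, (18) gives $R\ge R^*+3G/4$. Since $\sum_kc_0k^{-40}\le G/4$, (3) shows that $R\ge R^*+G/2$ at all earlier times. ∎

### A.7 Corollary 1

Apply Theorem 1 to the fixed program of Section 2.3. An algorithm as in part 1 would decide its halting inputs.

For part 2, let $L(v)$ be the description length of the instance computed from $v$. If every halting input had $2N<F(L(v))$, then simulating $F(L(v))$ steps would decide halting. Hence some halting input has $2N\ge F(L(v))$, and its instance has the stated property. ∎
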